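# Stochastic dominance bounds for convex approximations of two-stage mixed-integer mean-risk recourse models

Claude

*Autonomous unpublished manuscript*

**Abstract**

General error bounds for convex approximations of risk-averse mixed-integer recourse models grow with the number of constraints and with the degree of risk aversion. We derive a relative bound by comparing entire cost distributions. Suppose that the random constraints are inequalities, and that the conditional densities of the right-hand side noise satisfy a hazard-type tail condition with parameter $H$. For every first-stage decision, the mixed-integer cost then lies, in increasing convex order, between the costs of a convex model with the noise multiplied by $1-4M^2H$ and by $1+4M^2H$, provided that $4M^2H<1$. The second-stage problem enters only through the integer $M$. This integer exists for every integer constraint matrix and may be large, but it can be taken to be 1 for totally unimodular integer recourse and 2 for edge-covering recourse of any size. The same relative error bound follows for all finite law-invariant coherent risk measures. Its order in $H$ is optimal: for conditional value-at-risk and a totally unimodular problem with two rows, no convex function improves on it by more than a constant factor, and neither does any polynomial-time algorithm unless P = NP.

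**Keywords** Stochastic programming · Mixed-integer recourse · Convex approximations · Stochastic dominance · Hazard rate

**Mathematics Subject Classification** 90C11 · 90C15 · 90C59 · 60E15

## 1 Introduction

A planner who commits resources once, before demand is known, cares about bad outcomes as well as about the average. Two-stage mean-risk models express this by minimizing a risk measure of the cost, often a combination of the mean and the conditional value-at-risk (CVaR). With continuous recourse these models are convex. With indivisible recourse actions they generally are not.

One response is to solve a convex model instead and to bound the error. Van Beesten and Romeijnders [15] introduced this approach for risk-averse models. Their general bound is a sum of total variations, one per random constraint, multiplied by a model-dependent constant and by $1/(1-\beta)$, where $\beta$ is the CVaR level. It therefore says little about large models or high risk levels. For one-dimensional simple integer recourse they found a different behavior: the error is controlled by the hazard rate of the right-hand side near its $\beta$-quantile. This raises the question whether the hazard rate also controls the error in models with many interacting constraints.

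We show that it does if the error is measured in relative terms. Consider a model whose random constraints are inequalities with right-hand side $h=b+\omega$. The vector $b$ is arbitrary, and the conditional densities of the noise $\omega$ satisfy a tail condition with parameter $H$. In a non-increasing tail, this condition says that the hazard rate at the $\beta$-quantile is at most $H$ times the $\beta$-CVaR. We construct a function $\bar v$ that is convex in its second argument. If $\varepsilon:=4M^2H<1$, then Theorem 1 states that the mixed-integer value function $v$ satisfies
$$\bar v\big(U,\,b+(1-\varepsilon)\omega-Tx\big)\ \preceq\ v(b+\omega-Tx)\ \preceq\ \bar v\big(U,\,b+(1+\varepsilon)\omega-Tx\big)$$
for every first-stage decision $x$. Here $\preceq$ is the increasing convex order, $U$ is an independent uniform vector, and $M$ is a *convexity period* of the second-stage problem. Thus the non-convexity matters less than a relative change of $\varepsilon$ in the scale of the noise. Given $M$ and $H$, the number $\varepsilon$ does not depend on the dimensions, the costs, or the risk measure.

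This yields relative error bounds and, for homogeneous models, an approximation ratio. It also allows integer first-stage variables to be relaxed in box-constrained mean-CVaR models with a deterministic technology matrix. For equality constraints we prove an analogue when the right-hand side contains an independent triangular component. Finally, we show that the order of the bound in $H$ cannot be improved, even on instances whose risk-neutral objective is constant.

These results do not subsume those of [15]. Our tail condition is stronger than bounded variation, and for an unstructured matrix $M$ can be very large.

Section 2 introduces the model and reviews earlier work. Section 3 contains the general results, and Sect. 4 treats totally unimodular (TU) recourse and the lower bounds. Section 5 concludes. The longer proofs are in the Appendix.

## 2 Problem formulation and literature review

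### 2.1 Problem formulation

We study the problem
$$\mathrm{OPT}:=\inf_{x\in X}\{cx+Q(x)\},\qquad Q(x):=\mathcal R\big[v(h-Tx)\big],\tag{1}$$
where $X\subseteq\mathbb R^{n_1}$, $\mathcal R$ is a risk measure, and
$$v(s):=\min_y\{qy\mid Wy=s,\ Dy=d,\ y\in Y\},\qquad s\in\mathbb R^m,\tag{2}$$
with $Y:=\mathbb Z_+^{n_2}\times\mathbb R_+^{n_3}$. The data $(q,T,h)$ are random, and we suppress the dependence of $v$ on $q$. The deterministic constraints $Dy=d$ may be absent. They allow for bounded and binary variables.

**Assumption 1**

(a) $v(s)$ is finite for all $s\in\mathbb R^m$ and all $q$ in the support of the cost vector.

(b) $q$ is bounded, and $T$ and $h$ are integrable.

(c) The matrix $A:=\binom WD$ is integer and has full row rank.

Assumption 1 is in force throughout. We call the model *monotone* if $v$ is non-decreasing for every $q$. This is the case if the random constraints are inequalities $\bar W\bar y\ge h-Tx$, written in the form (2) with continuous surplus variables of zero cost.

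**Example 1** After a disaster, an agency must supplement its stocks $x$ by hiring whole teams, each of which serves two adjacent areas. Then $\bar W$ is the node-edge incidence matrix of a graph. Demand is the sum of a common effect $b$, determined by the location and size of the disaster, and local noise $\omega$. Hiring costs and the usable fraction of the stocks may depend on $b$. Both the number of areas and the relevant risk level can be high. △

### 2.2 Risk measures and stochastic dominance

**Definition 1** For integrable random variables, we write $\theta\preceq\theta'$ if $\mathbb E(\theta-\zeta)^+\le\mathbb E(\theta'-\zeta)^+$ for all $\zeta\in\mathbb R$.

This is the increasing convex order, that is, second-order stochastic dominance for costs. It is equivalent to $\mathbb E\,u(\theta)\le\mathbb E\,u(\theta')$ for all non-decreasing convex $u$ [14, Sect. 4.A].

We work on an atomless probability space and let $\mathcal R:L^1\to\mathbb R$ be a law-invariant coherent risk measure. Thus $\mathcal R$ is monotone, translation equivariant, positively homogeneous and subadditive. For such measures, $\theta\preceq\theta'$ implies $\mathcal R[\theta]\le\mathcal R[\theta']$; see [2]. The main example is the mean-CVaR measure $(1-\rho)\mathbb E+\rho\,\mathrm{CVaR}_\beta$ with $\rho\in[0,1]$, for which this implication is immediate from
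$$\mathrm{CVaR}_\beta[\theta]=\min_{\zeta\in\mathbb R}\Big\{\zeta+\tfrac1{1-\beta}\mathbb E(\theta-\zeta)^+\Big\}.\tag{3}$$

### 2.3 Convex approximations of mixed-integer recourse models

For risk-neutral simple integer recourse, Klein Haneveld et al. [8] characterize the distributions that give a convex model. These contain a uniform component of unit length, a fact that is also used in [17]. Total variation error bounds are derived by Romeijnders et al. for TU recourse [12] and for general mixed-integer recourse [11]. Van der Laan and Romeijnders [19] obtain convexity by freezing the argument of the periodic part of $v$. Our construction adapts this idea by randomizing that argument. Random costs are treated in [16], and Kryeziu [9] bounds the expected error through centering properties of the residual.

The risk-averse bounds of [15] are extended to law-invariant coherent risk measures in [18], where the bound depends on the measure chosen. We are not aware of earlier two-sided dominance bounds for convex approximations of (2).

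We also use a structural idea from integer programming. Value functions of pure integer programs extend to convex functions on the cosets of a suitable lattice. For fixed rational costs, this can be read off from the representation of Blair and Jeroslow [3]. Eisenbrand and Rothvoss [4] prove it with a lattice that depends only on the constraint matrix. Ligthart [10] extends it to separable convex costs and calls it *periodic convexity*. We need it with continuous variables and real right-hand sides, and give a direct proof for that setting.

#### 2.3.1 Total variation and hazard rates

As in [15], $|\Delta|f(I)$ denotes the total variation of $f$ on an interval $I$.

**Definition 2** For a pdf $f$ on $\mathbb R$ with finite mean, let
$$V(t):=|\Delta|f([t,\infty)),\qquad S(t):=\int_t^\infty uf(u)\,du.$$
For $H>0$, we write $f\in\mathscr H(H)$ if $V(t)\le H\,S(t)$ for all $t\in\mathbb R$.

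If $t$ is the $\beta$-quantile, then $S(t)/(1-\beta)$ is the $\beta$-CVaR. If $f$ is non-increasing on $[t,\infty)$, then $V(t)/(1-\beta)$ is the hazard rate at $t$. The class $\mathscr H(H)$ is closed under mixtures, because $V$ is subadditive in $f$ and $S$ is linear in $f$. It contains no density whose support is bounded above.

**Example 2** (a) Let $f$ be a unimodal density on $\mathbb R_+$ with mean $\mu$, survival function $\bar F$, and hazard rate at most $\bar\lambda$. Then $V(t)\le2\sup_{u\ge t}f(u)\le2\bar\lambda\bar F(t)$ and $S(t)\ge\mu\bar F(t)$, so $f\in\mathscr H(2\bar\lambda/\mu)$. This covers lognormal distributions, gamma distributions with shape at least one, and Pareto distributions with finite mean.

(b) The $N(\mu,\sigma^2)$ density belongs to $\mathscr H(\sigma^{-2})$ if $\mu\ge\sigma$. Indeed, $S=\mu\bar F+\sigma^2f$, and $V=f$ on $[\mu,\infty)$. For $t\le\mu$, unimodality of $S$ gives $S(t)\ge\min\{\mu,S(\mu)\}>0.89\sigma$, whereas $\sigma^2V(t)<0.8\sigma$. △

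**Assumption 2** We have $h=b+\omega$ for integrable random vectors $b$ and $\omega$. For every $i$, the conditional distribution of $\omega_i$ given $(q,T,b,\omega_{-i})$ almost surely has a density in $\mathscr H(H)$.

The vector $b$ need not have a density, and $(q,T,b)$ may be arbitrarily dependent. For instance, let $h$ be normal and independent of $(q,T)$, with all eigenvalues of its covariance matrix at least $\sigma^2$. Then $h$ can be realized as $b+\omega$ with independent $\omega_i\sim N(\sigma,\sigma^2)$, so Assumption 2 holds with $H=\sigma^{-2}$.

## 3 General two-stage mixed-integer mean-risk recourse models

We first separate the position of the right-hand side from its residue modulo a lattice. We then replace this residue by a uniform one, one row at a time. Each replacement is compensated by rescaling the noise in the same row, so the errors of different rows do not accumulate.

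### 3.1 Periodic convexity of $v$

**Definition 3** A positive integer $M$ is a *convexity period* if, for every $q$ in the support and every $s\in\mathbb R^m$, there is a row vector $\lambda$ such that
$$v(s+Mz)\ge v(s)+M\lambda z,\qquad z\in\mathbb Z^m.$$

**Proposition 1** *There is a convexity period that depends only on $A$.*

*Proof* See Appendix. □

In several classes of models, the period does not grow with the size of the model.

**Example 3** (a) For TU integer recourse, $v(s)=v_{\rm LP}(\lceil s\rceil)$, where $v_{\rm LP}$ is the value function of the LP-relaxation. Hence $M=1$ is a period. The same holds if continuous shortage and surplus variables are added at linear penalties. On a coset $r+\mathbb Z^m$, the convex penalty in row $i$ can be replaced by its linear interpolation on $r_i+\mathbb Z$, after which total unimodularity allows integrality to be dropped.

(b) In Example 1, the integer hull is described by non-negativity, the constraints $\bar W\bar y\ge\lceil s\rceil$, and one inequality with right-hand side $\lceil\frac12\sum_{i\in I}\lceil s_i\rceil\rceil$ for each node set $I$ [13, Chap. 34]. These right-hand sides are affine on each coset of $2\mathbb Z^m$. By LP duality, $M=2$ is a period for every graph.

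(c) If $A$ is block diagonal, then any common multiple of the periods of the blocks is a period. For blocks drawn from a fixed finite list, it is independent of their number. △

### 3.2 Convex approximations of $v$ and $Q$

From now on, $M$ is any convexity period.

**Definition 4** For $r\in\mathbb R^m$, let $\bar v(r,\cdot)$ be the convex envelope of the restriction of $v$ to $r+M\mathbb Z^m$:
$$\bar v(r,s):=\inf\Big\{\sum_l\alpha_l\,v(t^l)\ \Big|\ t^l\in r+M\mathbb Z^m,\ \sum_l\alpha_lt^l=s\Big\},$$
where the infimum is over finite convex combinations. Let $U$ be uniform on $[0,M)^m$ and independent of all other random data. For $a>0$, define
$$\bar Q_a(x):=\mathcal R\big[\bar v(U,\,b+a\omega-Tx)\big].$$
We call $\bar Q:=\bar Q_1$ the *random-phase approximation* of $Q$.

The function $\bar Q$ does not depend on how $h$ is split into $b$ and $\omega$. We measure its error against
$$C_\omega:=\mathcal R[v_\infty(\omega)],\qquad\text{where}\quad v_\infty(t):=\min\{qy\mid Wy=t,\ Dy=0,\ y\ge0\}.\tag{4}$$
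Without deterministic constraints, $v_\infty=v_{\rm LP}$. Then $C_\omega$ is the risk of the cost of serving the noise alone by continuous recourse.

**Lemma 1**

*(i) The function $\bar v$ is Borel in $(q,r,s)$, $M$-periodic in each $r_i$, and convex in $s$. Moreover, $\bar v(s,s)=v(s)$ and $|\bar v(r,s)|\le C(1+\|s\|)$ for some constant $C$.*

*(ii) The function $v_\infty$ is finite and sublinear, and $\bar v(r,s+t)\le\bar v(r,s)+v_\infty(t)$.*

*(iii) If the model is monotone and $t\ge0$, then $\bar v(r,s)\le\bar v(r+t,s+t)$ and $\bar v(r,s)\le\bar v(r,s+t)$.*

*Proof* See Appendix. □

By Lemma 1 and coherence of $\mathcal R$, every $\bar Q_a$ is finite and convex, and
$$\bar Q_{a'}\le\bar Q_a+(a'-a)C_\omega,\qquad a'\ge a.\tag{5}$$
For TU integer recourse, $\bar Q_a$ is a continuous recourse function; see Sect. 4.1. In general,
$$\bar v(r,s)=\sup_\lambda\Big\{\lambda s+\inf_{z\in\mathbb Z^m}\big[v(r+Mz)-\lambda(r+Mz)\big]\Big\}.$$
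Evaluating $\bar v$ thus means solving a Lagrangian dual whose subproblem is a single-scenario mixed-integer program.

### 3.3 Dominance and error bounds

The following lemma handles one row.

**Lemma 2** *Let $F:\mathbb R^2\to\mathbb R$ be Borel with $|F(r,s)|\le C(1+|s|)$. Suppose that $F$ is $M$-periodic in $r$, that it is convex and non-decreasing in $s$, and that $s\mapsto F(s,s)$ is non-decreasing. Let the random variable $\omega$ have a density in $\mathscr H(H)$, and let $U$ be independent of $\omega$ and uniform on $[0,M)$. If $\varepsilon:=4M^2H<1$, then*
$$\mathbb E\,F\big(U,(1-\varepsilon)\omega\big)\le\mathbb E\,F(\omega,\omega)\le\mathbb E\,F\big(U,(1+\varepsilon)\omega\big).$$

*Proof* See Appendix. □

The hypotheses on $F$ are preserved under $F\mapsto(F-\zeta)^+$. The CVaR threshold $\zeta$, which requires a separate analysis in [15], therefore causes no difficulty here.

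**Theorem 1** *Suppose that the model is monotone, that Assumption 2 holds, and that $\varepsilon:=4M^2H<1$. Then, for every $x\in\mathbb R^{n_1}$,*
$$\bar v\big(U,\,b+(1-\varepsilon)\omega-Tx\big)\ \preceq\ v(h-Tx)\ \preceq\ \bar v\big(U,\,b+(1+\varepsilon)\omega-Tx\big).\tag{6}$$

*Proof* Fix $x$, $\zeta\in\mathbb R$ and $a\in\{1-\varepsilon,1+\varepsilon\}$, and write $p:=b-Tx$. For $i=0,\dots,m$, let $\theta_i:=\bar v(r^i,s^i)$, where
$$(r^i_j,s^i_j):=\begin{cases}(U_j,\ p_j+a\omega_j),&j\le i,\\ (p_j+\omega_j,\ p_j+\omega_j),&j>i.\end{cases}$$
Then $\theta_0=v(h-Tx)$ by Lemma 1(i), and $\theta_m=\bar v(U,b+a\omega-Tx)$.

Fix $i\ge1$ and condition on $(q,T,b,\omega_{-i},U_{-i})$. This fixes all coordinates $j\ne i$ of $(r^i,s^i)$, and these agree with the corresponding coordinates of $(r^{i-1},s^{i-1})$. Let $F(r,s)$ be the value of $(\bar v-\zeta)^+$ when the $i$th pair of arguments is $(p_i+r,p_i+s)$ and the other pairs take their fixed values. By Lemma 1(i) and (iii), $F$ satisfies the hypotheses of Lemma 2.

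Conditionally, $\omega_i$ has a density in $\mathscr H(H)$, and $U_i-p_i$ is uniform modulo $M$ and independent of $\omega_i$. Furthermore,
$$(\theta_{i-1}-\zeta)^+=F(\omega_i,\omega_i),\qquad(\theta_i-\zeta)^+=F(U_i-p_i,\,a\omega_i).$$
Apply Lemma 2 and take expectations. Since $\zeta$ is arbitrary, we obtain $\theta_{i-1}\preceq\theta_i$ if $a=1+\varepsilon$, and $\theta_i\preceq\theta_{i-1}$ if $a=1-\varepsilon$. Transitivity gives (6). □

**Corollary 1** *Under the hypotheses of Theorem 1, for every risk measure $\mathcal R$ as in Sect. 2.2,*
$$\bar Q_{1-\varepsilon}\le Q\le\bar Q_{1+\varepsilon}\qquad\text{and}\qquad\|Q-\bar Q\|_\infty\le4M^2H\,C_\omega.\tag{7}$$
*Every minimizer of $cx+\bar Q(x)$ over $X$ has an optimality gap of at most $8M^2H\,C_\omega$ in (1).*

*Proof* Apply $\mathcal R$ to (6), and then use (5). The optimality gap is at most twice the uniform error. □

For homogeneous models, the guarantee can be stated relative to the optimal value itself.

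**Corollary 2** *In addition to the hypotheses of Theorem 1, suppose that $d=0$ or the deterministic constraints are absent, that $b\ge0$, and that $aX\subseteq X$ for all $a\ge1$. Let $\bar x$ minimize $cx+\bar Q_{1-\varepsilon}(x)$ over $X$, and put $\gamma:=(1+\varepsilon)/(1-\varepsilon)$. Then $\gamma\bar x\in X$ and*
$$c(\gamma\bar x)+Q(\gamma\bar x)\le\gamma\,\mathrm{OPT}.$$

*Proof* Here $v_\infty$ is a convex minorant of $v$, so $v_\infty\le\bar v(r,\cdot)$. Lemma 1(ii) then gives $\bar v(r,\gamma s)\le\gamma\bar v(r,s)$. Since $b\le\gamma b$, Lemma 1(iii) yields $\bar Q_{1+\varepsilon}(\gamma\bar x)\le\gamma\bar Q_{1-\varepsilon}(\bar x)$. The claim now follows from $\bar Q_{1-\varepsilon}\le Q\le\bar Q_{1+\varepsilon}$. □

For instance, consider TU integer recourse with $X=\mathbb R^{n_1}_+$. Let the demands $h_i\sim N(\mu_i,\sigma_i^2)$ be independent of each other and of $(q,T)$, with $\mu_i\ge\sigma_i\ge\sigma>2$. The ratio is then $(\sigma^2+4)/(\sigma^2-4)$, whatever the size of the model and the risk measure.

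**Remark 1** Theorem 1 also applies to dominance constraints. For any benchmark $\theta$, the set $\{x\mid cx+v(h-Tx)\preceq\theta\}$ lies between the two convex sets obtained by substituting the outer terms of (6) for $v(h-Tx)$.

### 3.4 Equality constraints

Monotonicity cannot simply be omitted from Theorem 1. For the function $v(s)=s-\lfloor s\rfloor$ of [15, Example 2], we have $M=1$ and $\bar v(r,s)=r-\lfloor r\rfloor$. Then (6) would force $h-Tx$ to be exactly uniform modulo one, which fails for normal $h$ and deterministic $T$.

A dominance bound does hold without monotonicity if $h$ contains a triangular component. This is the dither used in quantization theory [7]. By a *triangular* random variable we mean one with density $(1-|u|)^+$. It has the representation
$$\eta=B-P,\qquad P\text{ uniform on }[0,1],\quad B\mid P\sim\mathrm{Bernoulli}(P).\tag{8}$$
Given $P$, the variable $\eta$ has mean zero and is fixed modulo one.

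**Theorem 2** *Consider a model that need not be monotone. Let $h=h^0+M\eta$, where the $\eta_i$ are triangular and independent of each other and of $(q,T,h^0)$. Let $\chi$ be an independent vector of independent uniform signs. Then, for every $x$,*
$$\bar v(U,h^0-Tx)\preceq v(h-Tx)\preceq\bar v(U,h^0+M\chi-Tx).$$
*If moreover $h^0=b+\sigma N$, with $N$ standard normal and independent of $(q,T,b)$, then*
$$0\le Q(x)-\mathcal R\big[\bar v(U,h^0-Tx)\big]\le\frac{\pi M^2}{4\sigma^2}\,\mathcal R[v_\infty(\sigma N)].$$

*Proof* Use (8) in every coordinate, and let $r:=h^0-Tx-MP$. Modulo $M$, the vector $r$ is uniform and independent of $(q,T,h^0)$. By Lemma 1(i),
$$v(h-Tx)=\bar v(r,\,h^0+M\eta-Tx).$$
Given $(q,T,h^0,P)$, the $\eta_i$ are independent, have mean zero, and lie in $[-1,1]$. Hence $u(0)\le\mathbb E\,u(\eta_i)\le\mathbb E\,u(\chi_i)$ for every convex $u$. Applying this to $(\bar v-\zeta)^+$, one coordinate at a time, proves the first claim.

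For the second claim, write $\chi=\operatorname{sign}(N')$ with $N'$ an independent standard normal vector. Then $\chi=\mathbb E[\sqrt{\pi/2}\,N'\mid\chi]$. By Jensen's inequality, the upper bound remains valid if $\sigma N+M\chi$ is replaced by $(\sigma^2+\pi M^2/2)^{1/2}N$. Now use Lemma 1(ii) and $\sqrt{1+t}\le1+t/2$. □

### 3.5 Integer first-stage decisions

Corollary 1 holds for any set $X$, but the approximating problem is convex only if $X$ is. Under box constraints, the noise also absorbs the error of rounding the first-stage variables. We use two results; see Ercan [5] for related work on rounding in convex order.

(R1) The Gram–Schmidt walk of Bansal et al. [1] takes a real vector $\bar x$ and a matrix $T$ whose columns have Euclidean norm at most $\tau$. In randomized polynomial time, it rounds each coordinate of $\bar x$ up or down. The result $\tilde x$ satisfies $\mathbb E\tilde x=\bar x$ and $\mathbb E\exp(wT(\tilde x-\bar x))\le\exp(20\tau^2\|w\|_2^2)$ for all row vectors $w$.

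(R2) Let $e$ be a centered random vector with $\mathbb P\{|we|>t\}\le2\exp(-t^2/2)$ for all unit row vectors $w$ and all $t\ge0$. Van Handel [20, Theorem 1.1] shows that $\mathbb E\,u(e)\le\mathbb E\,u(C_0N)$ for every convex $u$, where $N$ is standard normal and $C_0$ is an absolute constant.

**Theorem 3** *Under the hypotheses of Theorem 1, let $\mathcal R$ be a mean-CVaR measure. Let $X$ consist of the points of a box with integer bounds whose coordinates in a set $J$ are integer. Suppose that $T$ is deterministic and that its columns indexed by $J$ have Euclidean norm at most $\tau$. Let $\bar x$ minimize $cx+\bar Q(x)$ over the box, and obtain $\tilde x\in X$ by applying (R1) to the coordinates in $J$. Then, for an absolute constant $C_1$,*
$$\mathbb E\big[c\tilde x+Q(\tilde x)\big]\le\mathrm{OPT}+(8M^2+C_1\tau^2)H\,C_\omega.$$

*Proof* See Appendix. □

## 4 Two-stage TU integer mean-risk recourse models

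In this section,
$$v(s)=\min\{\bar q\bar y\mid\bar W\bar y\ge s,\ \bar y\in\mathbb Z_+^{n_2}\}$$
with $\bar W$ totally unimodular. The model is monotone, $M=1$, and $v_\infty(s)=v_{\rm LP}(s)=\max_k\lambda^ks$, where the $\lambda^k\ge0$ are the dual vertices.

### 4.1 Convex approximation and error bound

The convex function $s\mapsto v_{\rm LP}(s+\lceil r\rceil-r)$ agrees with $v$ on $r+\mathbb Z^m$, so it is at most $\bar v(r,\cdot)$. Lemma 1(ii), applied at the point $r-\lceil r\rceil$ where $v$ vanishes, gives the reverse inequality. Therefore
$$\bar Q_a(x)=\mathcal R\big[v_{\rm LP}(b+a\omega+U-Tx)\big],$$
which is a continuous recourse function. For $a=1$, replacing $U$ by its mean gives the shifted LP-relaxation of [12, 15].

To compare the error bounds, let $\mathcal R=\mathrm{CVaR}_\beta$, let $q$ and $T$ be deterministic, and let the $h_i$ be independent and normal with standard deviation $\sigma>2$. We may take $\omega_i=\sigma(1+N_i)$ with $N$ standard normal. By Jensen's inequality, for $t>0$,
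$$\exp\big(t\,\mathrm{CVaR}_\beta[\|N\|_\infty]\big)\le\frac{\mathbb E\exp(t\|N\|_\infty)}{1-\beta}\le\frac{2m\,e^{t^2/2}}{1-\beta}.$$
Optimizing over $t$ and using (7), we obtain
$$\|Q-\bar Q\|_\infty\le\frac4\sigma\Big(1+\sqrt{2\log\tfrac{2m}{1-\beta}}\Big)\max_k\sum_i\lambda^k_i.$$
The uniform bound in [15, Theorem 2] is of order $\frac1{(1-\beta)\sigma}\sum_i\max_k\lambda^k_i$, with a smaller numerical constant. For $v(s)=\max_i\lceil s_i\rceil^+$, the factor $m/(1-\beta)$ in that bound is replaced here by the square root of its logarithm.

### 4.2 Lower bounds

With $M=1$, Corollary 1 gives an approximation error of at most $4HC_\omega$ and an optimality gap of at most $8HC_\omega$. Both are optimal up to a constant factor. Let $\Phi$ denote the standard normal cdf.

**Theorem 4** *There is an absolute constant $c_0>0$ with the following property. Fix $\sigma>2$ and $\beta\in[\frac12,\Phi(\sigma)]$, and let $\mathcal R=\mathrm{CVaR}_\beta$. There exist a TU integer second-stage problem with two rows and deterministic costs, and a distribution of $h$ satisfying Assumption 2 with $H=\sigma^{-2}$ and $C_\omega>0$, such that the following hold.*

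*(i) For $X=[0,1]$ and a suitable deterministic $T$, every convex function $\tilde Q$ satisfies $\sup_X|Q-\tilde Q|\ge c_0HC_\omega$.*

*(ii) Given a rational polytope $X$ and a finitely supported rational distribution of $T$, independent of $h$, it is NP-hard to find $x\in X$ with $Q(x)\le\inf_XQ+c_0HC_\omega$.*

*In the instances used for (i) and (ii), the expected cost $\mathbb E\,v(h-Tx)$ does not depend on $x$.*

*Proof* See Appendix. □

In these instances, both the non-convexity and the hardness are caused by risk aversion. They persist at every fixed noise level.

## 5 Summary and conclusions

For monotone mixed-integer recourse under a conditional tail condition, we bounded the cost distribution from both sides by those of convex models with slightly rescaled noise. The amount of rescaling is determined by a convexity period and by the ratio of hazard rate to CVaR in a single row. In this relative sense, the one-dimensional hazard rate bound of [15] extends to any number of constraints and to all finite law-invariant coherent risk measures. For TU recourse the relative bound is independent of the size of the model, and its order in $H$ is optimal.

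The period given by Proposition 1 is not designed to be small. It would be useful to know which other classes of matrices have periods independent of their size, and whether the period can be replaced by a smaller quantity. Multistage models with nested risk measures are a further open direction.

## Appendix: Proofs

*Proof of Proposition 1* Let $A$ have $m'$ rows and $n$ columns, and let $K$ be the cone generated by its columns. Define $\varphi_q(p):=\min\{qy\mid Ay=p,\ y\ge0\}$, with value $+\infty$ outside $K$.

By Assumption 1(a), the polyhedron $\{Wy\mid Dy=d,\ y\ge0\}$ equals $\mathbb R^m$. So does its recession cone $\{Wy\mid Dy=0,\ y\ge0\}$. Hence $K$ is invariant under translation by $\hat t:=(t,0)$ for every $t\in\mathbb R^m$. Moreover, $\varphi_q$ is finite on $K$. Otherwise there would be an integer ray of negative cost, and $v$ would equal $-\infty$.

*Step 1: reduction to the LP.* Choose a positive integer $k$ such that $kB^{-1}$ is integer for every basis matrix $B$ of $A$. With $p_s:=(s,d)$, we have
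$$v(s)=\inf\big\{qy+\varphi_q(p_s-Ay)\ \big|\ y\in Y\cap[0,k)^n,\ p_s-Ay\in k\mathbb Z^{m'}\big\}.\tag{9}$$
Indeed, every feasible solution of (2) is the sum of such a $y$ and a vector in $k\mathbb Z^n_+$. Conversely, the LP has an integer optimal solution for every right-hand side in $K\cap k\mathbb Z^{m'}$.

If $k$ divides $M$, then the set of vectors $y$ in (9) is the same for $s$ and for $s+Mz$. Let $\Gamma:=k\max_i\sum_j|A_{ij}|$ and $\mathcal P:=\{p\in K\mid\|p-p_s\|_\infty\le\Gamma\}$. By the translation invariance of $K$, it suffices to find $\lambda$ such that
$$\varphi_q(p+M\hat z)\ge\varphi_q(p)+M\lambda z,\qquad p\in\mathcal P,\ z\in\mathbb Z^m.\tag{10}$$

*Step 2: a fixed integer cost vector.* Let $q$ be any integer vector that has a dual feasible basis. Let $\Pi\subseteq k^{-1}\mathbb Z^{m'}$ be the finite set of basic feasible dual solutions, and put $L:=\max_{\pi\in\Pi}\|\pi\|_1$. On $K$ we have $\varphi_q(p)=\max_{\pi\in\Pi}\pi p$.

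Let $\Pi'$ consist of those $\pi\in\Pi$ that are optimal at some point of $\mathcal P$. Since $\mathcal P$ has diameter at most $2\Gamma$,
$$\pi p\ge\varphi_q(p)-4L\Gamma,\qquad\pi\in\Pi',\ p\in\mathcal P.$$
Let $\lambda$ consist of the first $m$ coordinates of the average of $\Pi'$. Fix $p\in\mathcal P$ and $z\in\mathbb Z^m$.

If $\pi\hat z$ is constant on $\Pi'$, then (10) follows by using a $\pi$ that is optimal at $p$. Otherwise, since the numbers $\pi\hat z$ are multiples of $1/k$, some $\pi\in\Pi'$ satisfies $\pi\hat z\ge\lambda z+1/(k|\Pi|)$. Then
$$\varphi_q(p+M\hat z)\ge\pi p+M\pi\hat z\ge\varphi_q(p)+M\lambda z+\frac M{k|\Pi|}-4L\Gamma.$$
Thus (10) holds whenever $M\ge4kL\Gamma|\Pi|$. This threshold does not depend on $s$ or $d$.

*Step 3: arbitrary cost vectors.* For a non-empty set $\mathcal B$ of bases, let $C_{\mathcal B}$ be the cone of cost vectors for which all bases in $\mathcal B$ are dual feasible. There are finitely many such cones. Each is a rational polyhedral cone, and so has finitely many integer generators. Let $M$ be a positive multiple of $k$ that meets the threshold of Step 2 for all these generators. It depends only on $A$.

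Given $q$ in the support, let $\mathcal B$ be its set of dual feasible bases. Write $q=\sum_j\alpha_jq^j$, where $\alpha_j\ge0$ and the $q^j$ generate $C_{\mathcal B}$. For every $p\in K$, some basis in $\mathcal B$ is primal feasible, and this basis is optimal for all cost vectors in $C_{\mathcal B}$. Hence $\varphi_q=\sum_j\alpha_j\varphi_{q^j}$ on $K$. Taking the same combination of the inequalities (10) for the $q^j$ proves (10) for $q$. □

*Proof of Lemma 1* Periodicity and convexity follow from Definition 4. Definition 3 provides an affine minorant of $v$ on each coset, tight at any prescribed point of that coset. Hence $\bar v$ is finite and $\bar v(s,s)=v(s)$. The function $v$ is an infimum of countably many LP value functions, and the infimum defining $\bar v$ can be restricted to the countably many lattice simplices. This gives measurability.

By the preceding proof, $v_\infty(t)=\varphi_q(\hat t)$ is finite, and it is clearly sublinear. Let $y\in M\mathbb Z^n_+$ with $Dy=0$. Then $v(t+Wy)\le v(t)+qy$ for all $t$, and $Wy\in M\mathbb Z^m$. Therefore
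$$\bar v(r,s+Wy)\le\bar v(r,s)+qy.$$
The rational cone $\{y\ge0\mid Dy=0\}$ is the convex hull of such vectors. By convexity the inequality extends to this cone, which proves (ii).

Since $\varphi_q$ is attained at basic solutions and $q$ is bounded, we have $|\varphi_q(p)|\le C\|p\|$ on $K$. By (9), $v$ is uniformly bounded on $[0,M)^m$. By (ii), the functions $\bar v(r,\cdot)$ are uniformly Lipschitz. This gives the growth bound in (i).

The first inequality in (iii) follows by translating the points $t^l$ in Definition 4. By periodicity, it implies $\bar v(r,s-jMe_i)\le\bar v(r,s)$ for every positive integer $j$ and every unit vector $e_i$. Convexity then gives the second inequality. □

*Proof of Lemma 2* The density of $\omega/M$ belongs to $\mathscr H(M^2H)$. After rescaling we may therefore assume that $M=1$, so that
$$\varepsilon S(t)\ge4V(t),\qquad t\in\mathbb R.\tag{11}$$
Let $f$ be the density of $\omega$, let $\Psi(t):=\mathbb E(\omega-t)^+$, and let $\eta$ be an independent triangular variable.

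*Step 1: comparison with the phase average.* Put $g(s):=F(s,s)$ and $G(s):=\int_0^1F(r,s)\,dr$. The function $G$ is convex and non-decreasing, and $\mathbb E\,F(U,a\omega)=\mathbb E\,G(a\omega)$. For $p\in[0,1]$,
$$F(s-p,s-1)\le g(s-p)\le g(s)\le g(s+p)\le F(s+p,s+1).$$
Integrating over $p$ gives
$$G(s-1)\le g(s)\le G(s+1).\tag{12}$$
By (8), $g(s+\eta)=F(s-P,s+\eta)$. Given $P$, the variable $\eta$ has mean zero and lies in $[-1,1]$. Convexity of $F$ in its second argument thus gives
$$G(s)\le\mathbb E\,g(s+\eta)\le\tfrac12G(s-1)+\tfrac12G(s+1).\tag{13}$$

*Step 2: splitting the density.* Define
$$f_0(s):=\inf_{|u|\le1}f(s+u),\qquad f_1(s):=f(s)-\mathbb E\,f_0(s-\eta).$$
Both functions are non-negative, their integrals add up to one, and
$$\mathbb E\,g(\omega)=\int f_0(s)\,\mathbb E\,g(s+\eta)\,ds+\int f_1(s)g(s)\,ds.$$
By (12) and (13), we have $\mathbb E\,G(\omega^-)\le\mathbb E\,g(\omega)\le\mathbb E\,G(\omega^+)$. Here the distributions of $\omega^-$ and $\omega^+$ are defined, for test functions $u$, by
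$$\mathbb E\,u(\omega^-):=\int f_0(s)u(s)\,ds+\int f_1(s)u(s-1)\,ds,$$
$$\mathbb E\,u(\omega^+):=\int f_0(s)\,\frac{u(s-1)+u(s+1)}2\,ds+\int f_1(s)u(s+1)\,ds.$$
It remains to prove that $(1-\varepsilon)\omega\preceq\omega^-$ and $\omega^+\preceq(1+\varepsilon)\omega$.

We need two estimates. Letting $t\to-\infty$ in (11) gives $4|\Delta|f(\mathbb R)\le\varepsilon\,\mathbb E\omega$. Hence $f$ has bounded variation and vanishes at infinity, so $f\le V(t)$ on $[t,\infty)$. Since $\Psi''=f$ almost everywhere, every mean-zero random variable $\chi$ with values in $[-1,1]$ satisfies
$$\mathbb E\,\Psi(t-\chi)\le\Psi(t)+\tfrac12V(t-1).\tag{14}$$
Next, let $f=f^\uparrow-f^\downarrow$ be the Jordan decomposition of $f$ into non-decreasing functions. Then
$$0\le f(s)-f_0(s)\le f^\uparrow(s)-f^\uparrow(s-1)+f^\downarrow(s+1)-f^\downarrow(s).$$
Integration gives
$$\int_t^\infty(f-f_0)\le V(t-1).\tag{15}$$
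In the remaining steps, fix $t$ and let $u(s):=(s-t)^+$.

*Step 3: the upper bound.* By Jensen's inequality,
$$\int f_1(s)u(s+1)\,ds\le\int(f-f_0)(s)\,u(s+1)\,ds.$$
Also, $\frac12(u(s+1)-u(s-1))\le\mathbf 1_{\{s>t-1\}}$. Using (14) and (15), we find
$$\mathbb E\,u(\omega^+)\le\frac{\Psi(t-1)+\Psi(t+1)}2+\int_{t-1}^\infty(f-f_0)\le\Psi(t)+\tfrac32V(t-2).$$
On the other hand, by (11),
$$\begin{aligned}\mathbb E\,u((1+\varepsilon)\omega)&\ge\int_{t-2}^\infty\big((1+\varepsilon)s-t\big)f(s)\,ds\\&=\Psi(t)+\varepsilon S(t-2)-\int_{t-2}^t(t-s)f(s)\,ds\\&\ge\Psi(t)+4V(t-2)-2V(t-2).\end{aligned}$$
Hence $\omega^+\preceq(1+\varepsilon)\omega$.

*Step 4: the lower bound.* Let $w(s):=u(s)-\mathbb E\,u(s+\eta-1)$. Monotonicity of $u$ and Jensen's inequality give $0\le w(s)\le\mathbf 1_{\{s>t\}}$. By the definition of $f_1$,
$$\mathbb E\,u(\omega^-)=\Psi(t+1)+\int f_0w.$$
By (14), $\int fw\ge\Psi(t)-\Psi(t+1)-\frac12V(t)$. Together with (15), this gives
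$$\mathbb E\,u(\omega^-)\ge\max\big\{\Psi(t+1),\ \Psi(t)-\tfrac32V(t-1)\big\}.\tag{16}$$
Put $p:=t/(1-\varepsilon)$, so that $p-t=\varepsilon p$. Then
$$\mathbb E\,u((1-\varepsilon)\omega)=(1-\varepsilon)\Psi(p)=\int_p^\infty(s-t)f(s)\,ds-\varepsilon S(p)\le\Psi(t)-\varepsilon S(p).$$
We distinguish three cases.

- If $\varepsilon p\ge1$, then $p\ge t+1$, so $(1-\varepsilon)\Psi(p)\le\Psi(t+1)$.
- If $p\le0$, then $\varepsilon S(p)\ge\varepsilon\,\mathbb E\omega\ge4V(t-1)$.
- If $0<\varepsilon p<1$, then $[t-1,p]$ has length less than 2, and $\varepsilon sf(s)\le V(t-1)$ on this interval. Hence $\varepsilon S(p)\ge\varepsilon S(t-1)-2V(t-1)\ge2V(t-1)$.

In each case, (16) gives $\mathbb E\,u((1-\varepsilon)\omega)\le\mathbb E\,u(\omega^-)$. □

*Proof of Theorem 3* We start with a scalar comparison. Let $\omega$ have a density $f\in\mathscr H(H)$, and let $N$ be standard normal and independent of $\omega$. We claim that, for $a,\nu>0$,
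$$a\omega+\nu N\preceq\sqrt{a^2+H\nu^2}\;\omega.\tag{17}$$
Fix $\zeta$. For $0\le t\le\nu^2$, let
$$a_t:=\sqrt{a^2+H(\nu^2-t)},\qquad Z_t:=\frac{\zeta-\sqrt t\,N}{a_t}.$$
With $\Psi$ as above, $\mathbb E(a_t\omega+\sqrt tN-\zeta)^+=\mathbb E[a_t\Psi(Z_t)]$. This function of $t$ is continuous. We have $\Psi(p)-p\Psi'(p)=S(p)$, and $\Psi'$ is Lipschitz with derivative $f$. By the heat equation, the derivative of this function for $t>0$ is
$$\frac1{2a_t}\,\mathbb E\big[f(Z_t)-HS(Z_t)\big].$$
It is non-positive because $f\le V\le HS$. This proves (17).

Now generate $\tilde x$ independently of the random data, and let $N$ be an independent standard normal vector. By (R1) and (R2), $T(\bar x-\tilde x)$ is dominated by $\nu N$ on all convex functions, where $\nu$ is an absolute constant times $\tau$. Put $a:=((1+\varepsilon)^2+H\nu^2)^{1/2}$. With respect to the joint distribution of $\tilde x$ and the data,
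$$\begin{aligned}v(h-T\tilde x)&\preceq\bar v\big(U,\,b+(1+\varepsilon)\omega-T\tilde x\big)\\&\preceq\bar v\big(U,\,b+(1+\varepsilon)\omega+\nu N-T\bar x\big)\\&\preceq\bar v\big(U,\,b+a\omega-T\bar x\big).\end{aligned}$$
The first relation is Theorem 1, applied conditionally on $\tilde x$. The second uses convexity of $\bar v$. The third follows by applying (17) to one coordinate at a time, conditionally on all variables other than $(\omega_i,N_i)$, since $\bar v$ is convex and non-decreasing in its second argument.

In (3), the expectation of a minimum over $\zeta$ is at most the minimum of the expectation. Hence $\mathbb E\,Q(\tilde x)\le\bar Q_a(\bar x)$. Note that $a\le1+\varepsilon+H\nu^2/2$, and that $C_\omega\ge0$ by (7). Using $\mathbb E\tilde x=\bar x$, (5) and (7), we conclude that
$$\mathbb E[c\tilde x+Q(\tilde x)]\le c\bar x+\bar Q(\bar x)+\big(\varepsilon+\tfrac12H\nu^2\big)C_\omega\le\mathrm{OPT}+\big(2\varepsilon+\tfrac12H\nu^2\big)C_\omega.\qquad\square$$

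*Proof of Theorem 4* We use the following result of Feige [6]. Consider 3-CNF formulas with exactly three literals per clause, in which every variable occurs in exactly five clauses. For some $\gamma\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses.

*The model.* Let $z:=\Phi^{-1}(\beta)\in[0,\sigma]$. Let $\ell:=\Phi'(z)/(1-\beta)$ be the standard normal hazard rate at $z$, so that $\ell\ge\sqrt{2/\pi}$, and put $\kappa:=\ell/\sigma$. For a rational $\delta\in(0,1)$ chosen below, take
$$v(s):=\lceil s_1\rceil+\delta\lceil s_2\rceil.$$
This is the TU value function with $\bar W=[I\ \ {-I}]$ and $\bar q=(1,\delta,-1,-\delta)$.

Let $\omega_i:=\sigma+\sigma N_i+P_i$, where the $N_i$ are standard normal, the $P_i$ are uniform on $[0,1]$, and all are independent. Let $b:=(-\sigma-1-\sigma z,\,0)$. By Example 2(b) and closure under mixtures, Assumption 2 holds with $H=\sigma^{-2}$. Since $\mathrm{CVaR}_\beta[\omega_i]\le\sigma+\sigma\ell+1\le3\sigma\ell$, we have
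$$0<HC_\omega\le6\kappa.$$

Let $J$ be uniform on $\{1,\dots,n_1\}$ and independent of $h$, and define $Tx:=(x_J,-x_J/\delta)$. With $Z_t:=\lceil h_1-t\rceil+t$,
$$v(h-Tx)=Z_{x_J}+\delta\big(\lceil\omega_2+x_J/\delta\rceil-x_J/\delta\big).$$
The expectation of this cost is constant in $x$, because $\mathbb E\lceil t+P_i\rceil=t+1$ for all $t$. Let $Q^0(x):=\mathrm{CVaR}_\beta[Z_{x_J}]$. Then $|Q-Q^0|\le\delta\,\mathrm{CVaR}_\beta[|\omega_2|+1]$. Choose $\delta$, depending only on $\sigma$ and $\beta$, such that
$$\|Q-Q^0\|_\infty\le\gamma\kappa/1000.\tag{18}$$

*CVaR detects fractional coordinates.* Given $N_1$, the variable $Z_t$ is the unbiased rounding of $\sigma(N_1-z)$ to its neighbors in $t+\mathbb Z$. Define
$$\Theta(\zeta):=\zeta+\tfrac1{1-\beta}\mathbb E\big(\sigma(N_1-z)-\zeta\big)^+.$$
The function $\zeta\mapsto\zeta+\frac1{1-\beta}\mathbb E(Z_t-\zeta)^+$ agrees with $\Theta$ on $t+\mathbb Z$, and it is affine between consecutive points of this set.

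The function $\Theta$ is convex and is minimized at $0$. For $|\zeta|\le\frac12$,
$$\Theta''(\zeta)=\kappa\exp\Big(-\frac{z\zeta}\sigma-\frac{\zeta^2}{2\sigma^2}\Big)\ge\frac\kappa2.$$
Hence $\Theta\ge\Theta(0)+\frac\kappa4\operatorname{dist}(t,\mathbb Z)^2$ on $t+\mathbb Z$. Minimizing over $\zeta$ in (3) separately for each value of $J$ gives
$$Q^0(x)\ge\Theta(0)+\frac\kappa{4n_1}\sum_{j=1}^{n_1}\operatorname{dist}(x_j,\mathbb Z)^2.\tag{19}$$
If $x$ is integer, the choice $\zeta=0$ shows that $Q^0(x)=\Theta(0)$.

Set $c_0:=\gamma/1200$, so that $c_0HC_\omega\le\gamma\kappa/200$.

*Part (i).* Let $n_1=1$. By (18) and (19),
$$Q(\tfrac12)-\tfrac12Q(0)-\tfrac12Q(1)\ge\kappa/20.$$
Every convex function therefore differs from $Q$ by at least $\kappa/40$ at one of these three points.

*Part (ii).* Take a formula as above with $n_1$ variables and $5n_1/3$ clauses. Let $X\subseteq[0,1]^{n_1}$ be the polytope on which the values of the three literals of each clause add up to at least one. It contains the point $(\frac12,\dots,\frac12)$.

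Suppose that the formula is satisfiable, and that $x\in X$ has an optimality gap of at most $c_0HC_\omega$. Then $X$ contains an integer point, so (18) and (19) give
$$\frac1{n_1}\sum_j\operatorname{dist}(x_j,\mathbb Z)^2\le4\gamma\Big(\frac1{200}+\frac2{1000}\Big)<\frac\gamma{27}.$$
Thus fewer than $\gamma n_1/3$ coordinates have distance at least $\frac13$ from $\mathbb Z$.

Round $x$ to a nearest integer point. Every clause has a literal of value at least $\frac13$. If the clause contains none of the exceptional variables, that literal has value greater than $\frac23$, so the clause is satisfied. The rounded assignment therefore violates fewer than $5\gamma n_1/3$ clauses, which is less than a fraction $\gamma$. Counting the violated clauses thus distinguishes the two cases of Feige's problem. □
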